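\documentclass[11pt,a4paper]{amsart}
\usepackage[a4paper,textwidth=160mm,textheight=240mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb,microtype}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {-.7\baselineskip}{.3\baselineskip}{\normalfont\bfseries}}
\makeatother

\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cat}{\mathsf{Cat}}
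\newcommand{\PSet}{\mathsf{PSet}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\iter}{\mathtt{it}\,}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sN}{{}^{*}\mathbb{N}}

\title[When is iteration extensive?]{When is iteration extensive?\\ Dependent folds from uniform loops of partial maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lucatelli Nunes, Plotkin and V\'ak\'ar differentiate while-loops using iteration-extensive indexed categories, in which substitution along a loop is the initial algebra of substitution along its body. They derive this property from finite executions or from colimits of $\omega$-chains, and they add its fold to their target language as a primitive, the folder. We ask when the loops of the base already force the property.

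We consider partial maps in an extensive category with finite products, with an iteration that satisfies the fixed point equation and leaves its context unchanged. If the category has finite limits, its self-indexing is iteration-extensive exactly when the iteration is uniform, and the mere existence of well-typed folders for it forces uniformity. If the iteration is uniform, every locally small extensive indexed category that extends by zero outside domains of definition is iteration-extensive. Under uniformity, moreover, an arbitrary extensive indexed category has the unique folds of reverse mode along all terminating loops if and only if it has those of forward mode.

The proofs use no natural numbers object and no joins. They turn the recomputation method of Paterson and Hewitt into a principle of dependent recursion. We also construct a model that satisfies every valid equation between program schemes over partial primitives, but whose self-indexing has no folders.
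\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}
A while-loop runs from its input towards its result, and its reverse derivative runs from the result back to the input. Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV} account for this backward computation, within Combinatory Homomorphic Automatic Differentiation (CHAD), by a principle relating iteration to dependent types, which they call \emph{iteration-extensivity}. We study what this principle demands of the loops themselves. For partial maps, the answer turns out to be uniformity, a classical law that mentions neither dependent types nor backward computation.

\paragraph{Loops and folds}
A loop body is a partial map $f:A\pto B\sqcup A$, which either exits with a result or moves to a new state. Running it gives $\iter f:A\pto B$. Suppose that each state $a$ has a type $X_a$ and each result $b$ has a type $Y_b$, for instance their cotangent spaces. Suppose also that each step has a backward map $\alpha_a$, from the type at $f(a)$ to $X_a$. An execution $a_0,\ldots,a_n$ with result $b$ then determines
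\[
\alpha_{a_0}\circ\cdots\circ\alpha_{a_n}:Y_b\to X_{a_0}.
\]
This is the \emph{fold} along the loop. Iteration-extensivity describes it without mentioning $n$: the substituted family $(\iter f)^*Y$ is required to be an initial algebra, and the fold is the unique algebra morphism out of it.

In \cite{LPV} the property is established by counting steps, for families over sets, and by taking colimits of finite unfoldings, for models enriched in $\omega$-cpos. A general model of loops allows neither argument. It may have no type of counters and no suprema of chains, and its terminating executions may have nonstandard length. The target language of \cite{LPV} therefore takes the fold as a new operation, the \emph{iterative folder}.

For coproducts, the corresponding question has a familiar answer. The self-indexing $A\mapsto\E/A$ of a category with finite limits takes finite coproducts to products exactly when these are disjoint and stable under pullback \cite{CLW}. We ask which condition on an iteration plays the same role, and how much it implies about other indexed categories.

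\paragraph{Running a loop backwards}
An iteration is \emph{uniform} if a map that matches two loops step by step also matches their results. This concerns forward execution only. The link with folds is an observation of Paterson and Hewitt \cite{PH}: a state $c$ from which a loop terminates can serve as a counter, whose value is the number of steps remaining. Write $s$ for one step and $s^c d$ for the state reached by advancing $d$ until $c$ runs out. As $c$ moves forwards from $d$ to the exit, $s^c d$ moves backwards from the exit to $d$. Two nested loops thus visit an execution in reverse.

In sets, one proves this program correct by induction on the number of steps. In our setting that induction principle is part of what must be proved. We verify a dependently typed form of the program using only simulations between loops, and obtain both existence and uniqueness of the fold.

\paragraph{Contributions}
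Our base is a category of partial maps in an extensive category $\E$ with finite products. Its iteration satisfies the fixed point equation and leaves contexts unchanged (Definition~\ref{def:laws}). In this setting:
\begin{itemize}
\item we prove that, if $\E$ has finite limits, its self-indexing is iteration-extensive if and only if the iteration is uniform, and if and only if the self-indexing has iterative folders, subject to no equations (Theorem~\ref{thm:char});
\item we prove that, for uniform iteration, every locally small extensive indexed category that extends by zero is iteration-extensive, with its canonical algebra initial (Theorem~\ref{thm:auto});
\item we prove that, for uniform iteration, an arbitrary extensive indexed category has unique folds along all terminating loops if and only if its fibrewise opposite does (Theorem~\ref{thm:dual});
\item we deduce that a uniform iteration is unique and computes least fixed points, and that the induced iteration of containers in the models above satisfies the Conway identities (Section~\ref{sec:equations});
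\item we show that no set of valid equations between schemes over partial primitives can replace uniformity, and that neither the context law nor local smallness can be omitted (Section~\ref{sec:counter}).
\end{itemize}
Local smallness is what the linear function types and dependent pairs of the target language of \cite{LPV} provide. Thus, in models over a uniform base that extend by zero, folders and their universal property need not be postulated.

\paragraph{Conventions and outline}
Coproducts are written $\sqcup$, with injections $\iota_i$ and cotuples $[f,g]$. We reason with generalized elements: $a\in A$ denotes a total map into $A$, and a set-builder expression denotes the evident pullback. By extensivity, maps may be defined and compared by cases on a coproduct.

Part~\ref{part:setting} fixes the setting and reduces iteration-extensivity to terminating loops. Part~\ref{part:folds} proves the three main theorems. Part~\ref{part:consequences} gives consequences and counterexamples, and ends with related work in Section~\ref{sec:related}.

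\part{Iteration-extensivity over partial maps}\label{part:setting}

This part recalls the notions of \cite{LPV} for a base of partial maps. In such a base the inputs on which a loop terminates form an object, and the loop restricts to a total loop on that object. All later constructions take place there.

\section{Partial maps and their loops}

\subsection{Partial bases}

\begin{definition}[Partial base]
A \emph{partial base} is an extensive category $\E$ with finite products, together with a class $\M$ of monomorphisms such that:
\begin{itemize}
\item $\M$ contains the isomorphisms and the maps $0\to A$, and is closed under composition and binary coproducts;
\item pullbacks of members of $\M$ along arbitrary maps exist and belong to $\M$.
\end{itemize}
We write $\cC$ for its category of partial maps. A morphism $A\pto B$ is an isomorphism class of pairs $(m:D\to A,\ u:D\to B)$ with $m\in\M$, and composition is by pullback.
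\end{definition}

The maps of $\E$ are the \emph{total} maps of $\cC$. Hom-sets of $\cC$ are ordered by extension, and composition and cotupling are monotone. Finite coproducts of $\E$ remain coproducts in $\cC$, and $T\times(-)$ acts on partial maps; see \cite{CL}. So $\E\to\cC$ is a distributive Freyd category, as required in \cite{LPV}.

\subsection{Three laws}
A \emph{loop} is a partial map $f:A\pto B\sqcup A$. A \emph{morphism of loops} $(h,k):f\to f'$ consists of total maps $h:A\to A'$ and $k:B\to B'$ with $f'h=(k\sqcup h)f$. For an object $T$, let
\[
f_T:T\times A\pto(T\times B)\sqcup(T\times A)
\]
be $T\times f$ followed by the distributivity isomorphism.

\begin{definition}[Uniform base]\label{def:laws}
An \emph{iteration} assigns a partial map $\iter f:A\pto B$ to every loop $f$. We consider the laws
\begin{align}
\iter f&=[\id,\iter f]\circ f,\tag{Fix}\label{Fix}\\
\iter(f_T)&=T\times\iter f,\tag{Ctx}\label{Ctx}\\
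(\iter f')\circ h&=k\circ\iter f\quad\text{for every morphism }(h,k):f\to f'.\tag{Uni}\label{Uni}
\end{align}
A \emph{uniform base} is a partial base with an iteration satisfying all three.
\end{definition}

These laws are standard \cite{BE,SP,Gon}. The second is often called strength. The third combines uniformity in the state with naturality in the result, both for total maps only. We assume no law about nested loops.

Sets with partial functions form a uniform base, as do manifolds with maps defined on open subsets. The next example shows that the definition also covers models with neither counters nor suprema.

\begin{example}
Let $F$ be the algebraic closure of a finite field. Consider while-programs whose types are finite sums of powers of $F$, and whose primitives are constants, the field operations and equality tests. Let $\E$ have the halting sets of programs as objects and the restrictions of programs as maps, and let $\M$ consist of the inclusions, up to isomorphism. Finite limits, coproducts and iteration are computed as in sets, so this is a uniform base.

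Every orbit of an endomorphism lies over a finite subfield and is finite. Hence there is no natural numbers object. There are only countably many halting sets, so some $Z\subseteq F$ is not one. A chain of finite sets exhausting $Z$ has no least upper bound, since any upper bound contains a point outside $Z$, which can be removed. Hence $\cC(F,1)$ is not an $\omega$-cpo.
\end{example}

\subsection{Terminating loops}
A total loop $g:D\to B\sqcup D$ splits $D$ as $D_0\sqcup D_1$, with maps $e:D_0\to B$ and $p:D_1\to D$. Elements of $D_0$ are \emph{final} and elements of $D_1$ are \emph{running}. We call $e$ the \emph{exit map} and
\[
s=[\iota_1,p]:D\to D
\]
the \emph{step}. Thus $sd=d$ when $d$ is final. When we describe a total loop without an exit map, we take $B=1$.

A total loop is \emph{terminating} if $u=\iter g$ is total. A map $v$ out of $D$ is \emph{invariant} if $vs=v$. By \eqref{Fix}, the result $u$ of a terminating loop is invariant and agrees with $e$ on final elements.

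\begin{lemma}\label{lem:restrict}
Assume \eqref{Fix}, and let $\iter f=(m:D\to A,\ u:D\to B)$. Then $a\in D$ if and only if $f(a)$ is defined and lies in $B\sqcup D$. In particular, $fm=(\id\sqcup m)g$ for a total loop $g$ on $D$. If \eqref{Uni} holds, $g$ is terminating with result $u$.
\end{lemma}
\begin{proof}
The domain of $[\id,\iter f]$ is $B\sqcup D$, so the first statement compares the domains of the two sides of \eqref{Fix}. For the last, apply \eqref{Uni} to $(m,\id):g\to f$.
\end{proof}

\section{Indexed categories over a partial base}

\subsection{Three levels of structure}
An indexed category $\cL$ over $\cC$ or over $\E$ is \emph{extensive} if it takes finite coproducts to products, up to equivalence. We write $f^*$ for substitution and treat it as strictly functorial. Nothing is lost, since every pseudofunctor is equivalent to a strict one and our notions are invariant under equivalence. For $d\in D$ we write $X_d=d^*X$, and likewise for morphisms. Morphisms in the fibres can also be defined and compared by cases.

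Let $\cL:\cC^\op\to\Cat$ be extensive, and assume \eqref{Fix}. Write $\langle Y,X\rangle\in\cL(B\sqcup A)$ for the object with components $Y$ and $X$. A loop $f$ gives the functor
\[
H_f:\cL(B)\times\cL(A)\to\cL(A),\qquad H_f(Y,X)=f^*\langle Y,X\rangle .
\]
Put $U=(\iter f)^*Y$. Since $\langle Y,U\rangle\cong[\id,\iter f]^*Y$, the law \eqref{Fix} gives an isomorphism $\can:H_f(Y,U)\to U$.

\begin{definition}[{\cite[Definitions 4.11 and 4.39, Theorem 4.20]{LPV}}]
We say that $\cL$:
\begin{enumerate}[(a)]
\item \emph{has folders} if there is a morphism $(\iter f)^*Y\to X$ for every $f$, $Y$ and algebra $H_f(Y,X)\to X$;
\item is \emph{iteration-extensive} if, for every $f$, the initial $H_f(Y,-)$-algebras exist and their carriers are isomorphic to $(\iter f)^*Y$, naturally in $Y$;
\item is \emph{canonically iteration-extensive} if $(U,\can)$ is an initial algebra for all $f$ and $Y$.
\end{enumerate}
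\end{definition}

Clearly (c) implies (b), and (b) implies (a). Condition (c) appears in \cite{LPV}, unnamed, as the additional hypothesis of the uniqueness theorem. It has the following meaning in the category of containers $\Sigma_\cC\cL^\op$, whose morphisms $(A,X)\to(B,Y)$ are pairs $(f:A\pto B,\ f':f^*Y\to X)$. A loop of containers is a pair $F=(f,\alpha)$ where $\alpha$ is an algebra. A morphism $K=(\iter f,k)$ satisfies
\begin{equation}\label{eq:solution}
K=[\id,K]\circ F
\end{equation}
exactly when $k:(U,\can)\to(X,\alpha)$ is an algebra morphism. So (c) says that \eqref{eq:solution} always has exactly one solution over $\iter f$. This solution is the \emph{container iteration} $\iter F$.

\subsection{Extension by zero}
For $m:D\to A$ in $\M$, let $m^\circ=(m,\id):A\pto D$ and $m_!=(m^\circ)^*$. Then $m^*m_!=\id$.

\begin{definition}
The indexed category $\cL$ \emph{extends by zero} if
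\[
m^*:\cL(A)(m_!V,X)\to\cL(D)(V,m^*X)
\]
is bijective for all $m\in\M$, $V$ and $X$. It is \emph{locally small} if, for all $V,X\in\cL(D)$, the presheaf $(d:T\to D)\mapsto\cL(T)(V_d,X_d)$ on $\E/D$ is representable.
\end{definition}

The first condition says that substitution puts an initial object where a computation is undefined, as it does in the family models of \cite{LPV}. The second is the usual local smallness \cite{Jac}, taken over total maps.

\begin{example}[Self-indexing]
If $\E$ has finite limits, its \emph{self-indexing} has fibres $\E/A$. Substitution along $(m,u)$ is pullback along $u$ followed by composition with $m$. It is extensive because $\E$ is, and it extends by zero because composition with $m$ is left adjoint to pullback along $m$. Its morphisms of containers are the partial dependent lenses of $\E$. It need not be locally small.
\end{example}

\subsection{Reduction to terminating loops}

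\begin{definition}[Unique folds]\label{def:folds}
An extensive indexed category $\cL$ over $\E$ \emph{has unique folds} if the following holds for every terminating loop $D\to B\sqcup D$, with step $s$ and result $u$. Given $Y\in\cL(B)$, $X\in\cL(D)$ and morphisms
\[
\alpha_d:Y_{ud}\to X_d\ \text{ over }D_0,\qquad\alpha_d:X_{sd}\to X_d\ \text{ over }D_1,
\]
there is a unique $k:u^*Y\to X$ such that
\begin{equation}\label{eq:fold}
k_d=\alpha_d\quad(d\text{ final}),\qquad k_d=\alpha_d\circ k_{sd}\quad(d\text{ running}).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:reduction}
Over a uniform base, let $\cL:\cC^\op\to\Cat$ be extensive and extend by zero. Then $\cL$ is canonically iteration-extensive if and only if its restriction to $\E$ has unique folds.
\end{lemma}
\begin{proof}
For a terminating loop $g$, the data $\alpha$ of Definition~\ref{def:folds} are the restrictions to $D_0$ and $D_1$ of an algebra $H_g(Y,X)\to X$, and \eqref{eq:fold} is the equation for an algebra morphism. So unique folds amount to initiality of $(U,\can)$ for terminating loops.

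Let $f$ be any loop, with $m$, $u$ and $g$ as in Lemma~\ref{lem:restrict}, and let $\alpha:H_f(Y,X)\to X$. Since $\iter f=u\,m^\circ$, we have $U=m_!u^*Y$. Hence $k\mapsto m^*k$ is a bijection from morphisms $U\to X$ to morphisms $u^*Y\to m^*X$. Both sides of $k\circ\can=\alpha\circ H_f(Y,k)$ have domain isomorphic to $U$, so this equation holds if and only if it holds after applying $m^*$. From $fm=(\id\sqcup m)g$ we get $m^*H_f(Y,-)\cong H_g(Y,m^*-)$, compatibly with $\can$. Thus algebra morphisms $U\to X$ for $f$ correspond bijectively to algebra morphisms $u^*Y\to m^*X$ for $g$.
\end{proof}

\part{Folds from uniform iteration}\label{part:folds}

We now construct folds from loops. Section~\ref{sec:recursion} proves a recursion theorem for uniform bases and derives iteration-extensivity from it. Section~\ref{sec:converse} proves the converse for the self-indexing, and Section~\ref{sec:duality} compares reverse mode with forward mode.

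\section{Recursion along a terminating loop}\label{sec:recursion}
Throughout this section the base is uniform.

\subsection{States as counters}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[(a)]
\item Let $g$ and $g'$ be total loops on $D$ and $D'$, with $g'$ terminating. If some $h:D\to D'$ preserves final elements, preserves running elements and commutes with the steps, then $g$ is terminating.
\item Two invariant maps out of a terminating loop are equal if they agree on final elements.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{Uni} for $(\id,!)$, composing the exit map with $!:B\to1$ does not change the domain of the iteration. So we may take both exit maps into $1$. Then $(h,\id)$ is a morphism of loops and $\iter g=(\iter g')h$ is total.

(b) By (a), we may take the exit map to be $\id:D_0\to D_0$. Let $u:D\to D_0$ be the result, let $v:D\to T$ be invariant, and let $v_0$ be its restriction to $D_0$. Then $(\langle v,\id\rangle,\langle v_0,\id\rangle)$ is a morphism $g\to g_T$. By \eqref{Uni} and \eqref{Ctx}, $\langle v,u\rangle=\langle v_0u,u\rangle$. Hence $v=v_0u$ is determined by $v_0$.
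\end{proof}

Fix a terminating loop on $D$, with step $s$. For a total map $\tau:T\to T$, consider the loop on $D\times T$ given by
\begin{equation}\label{eq:power}
(c,t)\longmapsto
\begin{cases}
\text{exit with }t,&c\text{ final},\\
\text{continue with }(sc,\tau t),&c\text{ running}.
\end{cases}
\end{equation}
It is terminating, by Lemma~\ref{lem:basic}(a) applied to the projection to $D$. We write its result as $\tau^c t$.

\begin{lemma}\label{lem:powers}
\leavevmode
\begin{enumerate}[(1)]
\item If $c$ is final, $\tau^ct=t$. If $c$ is running, $\tau^ct=\tau^{sc}(\tau t)=\tau(\tau^{sc}t)$.
\item If $h\tau=\tau'h$, then $h(\tau^ct)=\tau'^{\,c}(ht)$.
\item For every $d\in D$, the element $s^dd$ is final.
\item If $v$ is invariant, then $v(s^cd)=v(d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (2) is \eqref{Uni} for $(D\times h,h)$. Statement (1) is \eqref{Fix}, together with (2) for $h=\tau$. For (3), give $D$ the exit map $\id:D_0\to D_0$. The diagonal and the inclusion $D_0\to D$ form a morphism from this loop to the loop \eqref{eq:power} for $\tau=s$, so $d\mapsto s^dd$ factors through $D_0$. For (4), we have $v(s^cd)=\id^c(vd)$ by (2), and $\id^ct=t$ by Lemma~\ref{lem:basic}(b).
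\end{proof}

\subsection{The recursion theorem}

\begin{theorem}[Dependent recursion]\label{thm:recursion}
Let $D$ carry a terminating loop in a uniform base, and let $q:X\to D$ be a map of $\E$ whose pullbacks along all maps exist. Suppose given maps
\[
x_0:D_0\to X,\qquad\sigma:\{(d,x)\in D_1\times X\mid qx=sd\}\to X,
\]
with $qx_0(d)=d$ and $q\sigma(d,x)=d$. Then $q$ has a unique section $k$ such that
\[
k(d)=x_0(d)\quad(d\text{ final}),\qquad k(d)=\sigma(d,k(sd))\quad(d\text{ running}).
\]
\end{theorem}
\begin{proof}
Extend $\sigma$ to all pairs $(d,x)$ with $qx=sd$, by putting $\sigma(d,x)=x_0(d)$ for final $d$. The two equations become $k(d)=\sigma(d,k(sd))$ for all $d$.

\emph{The reversed loop.} Let $S=\{(d,c,x)\in D\times D\times X\mid qx=s^cd\}$, a pullback of $q$. Define a loop on $S$ by
\[
(d,c,x)\longmapsto
\begin{cases}
\text{exit with }x,&c\text{ final},\\
\text{continue with }\bigl(d,\ sc,\ \sigma(s^{sc}d,x)\bigr),&c\text{ running}.
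\end{cases}
\]
The second clause is well typed because $qx=s^cd=s(s^{sc}d)$. The projection to $c$ shows that this loop is terminating. Its result $R:S\to X$ satisfies
\begin{equation}\label{eq:R}
\begin{aligned}
R(d,c,x)&=x&&(c\text{ final}),\\
R(d,c,x)&=R\bigl(d,sc,\sigma(s^{sc}d,x)\bigr)&&(c\text{ running}).
\end{aligned}
\end{equation}
The maps $qR$ and $(d,c,x)\mapsto d$ are invariant and agree when $c$ is final. By Lemma~\ref{lem:basic}(b), $qR(d,c,x)=d$.

\emph{Extracting the last step.} Equation \eqref{eq:R} exposes the first application of $\sigma$, whereas the recursion equation concerns the last. We claim that
\begin{equation}\label{eq:exchange}
R\bigl(d,c,\sigma(s^cd,x)\bigr)=\sigma\bigl(d,R(sd,c,x)\bigr)
\end{equation}
on $S'=\{(d,c,x)\mid qx=s^c(sd)\}$. Both sides are well typed, as $s^c(sd)=s(s^cd)$ and $qR(sd,c,x)=sd$. Give $S'$ the loop in which $(d,c,x)$ is final when $c$ is, and otherwise steps to $(d,sc,x')$ with $x'=\sigma(s^cd,x)$. This lies in $S'$, since $qx'=s^cd=s^{sc}(sd)$. The projection to $c$ again shows termination.

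When $c$ is final, both sides of \eqref{eq:exchange} equal $\sigma(d,x)$. When $c$ is running, \eqref{eq:R} gives
\[
R(d,c,x')=R\bigl(d,sc,\sigma(s^{sc}d,x')\bigr),\qquad R(sd,c,x)=R(sd,sc,x').
\]
These say that the left side and the right side, respectively, are invariant. Lemma~\ref{lem:basic}(b) proves the claim.

\emph{Existence.} Since $s^dd$ is final, we can define a section of $q$ by
\[
k(d)=R\bigl(d,d,x_0(s^dd)\bigr).
\]
For final $d$ it equals $x_0(d)$. For running $d$, put $x=x_0(s^dd)=x_0(s^{sd}(sd))$. By \eqref{eq:R} and \eqref{eq:exchange},
\[
k(d)=R\bigl(d,sd,\sigma(s^{sd}d,x)\bigr)=\sigma\bigl(d,R(sd,sd,x)\bigr)=\sigma(d,k(sd)).
\]

\emph{Uniqueness.} Let $k'$ be any solution, and put $v(d,c)=R(d,c,k'(s^cd))$. For running $c$, we have $\sigma(s^{sc}d,k'(s^cd))=k'(s^{sc}d)$, so \eqref{eq:R} gives $v(d,c)=v(d,sc)$. For final $c$, we have $v(d,c)=k'(d)$. Apply Lemma~\ref{lem:basic}(b) to the terminating loop $(d,c)\mapsto(d,sc)$, in which $(d,c)$ is final when $c$ is. We obtain $v(d,c)=k'(d)$ for all $c$. Taking $c=d$ gives $k(d)=k'(d)$.
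\end{proof}

\begin{remark}\label{rem:program}
The section just constructed is computed by the program
\[
x:=x_0(s^dd);\quad c:=d;\quad\mathbf{while}\ c\text{ is running}\ \mathbf{do}\ \{\,c:=sc;\ x:=\sigma(s^cd,x)\,\};\quad\mathbf{return}\ x,
\]
where $s^cd$ is the inner loop \eqref{eq:power}. Without its types, this is the method of \cite{PH}. For an execution of length $n$ in sets, it stores a fixed number of states and evaluates the body $O(n^2)$ times.
\end{remark}

\subsection{Iteration-extensivity is automatic}

\begin{theorem}\label{thm:auto}
Over a uniform base, the following are canonically iteration-extensive:
\begin{enumerate}[(a)]
\item every locally small extensive indexed category that extends by zero;
\item the self-indexing, if $\E$ has finite limits.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to find unique folds. Take data as in Definition~\ref{def:folds}.

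(a) Let $q:Q\to D$ represent $d\mapsto\cL(T)(Y_{ud},X_d)$. Its pullback along any $t:T\to D$ exists, since it is the representing object for the pair $t^*u^*Y$, $t^*X$. Elements of $Q$ over $d$ are morphisms $Y_{ud}\to X_d$, and sections of $q$ are morphisms $u^*Y\to X$. By the Yoneda lemma, the formulas
\[
x_0(d)=\alpha_d,\qquad\sigma(d,\varphi)=\alpha_d\circ\varphi
\]
define maps of $\E$. The second is well typed because $us=u$. The equations of Theorem~\ref{thm:recursion} are now exactly \eqref{eq:fold}.

(b) Here $Y\to B$ and $X\to D$ are maps of $\E$. On $D'=D\times_BY$, take the loop in which $(d,y)$ is final when $d$ is, and whose step is $(d,y)\mapsto(sd,y)$. It is well defined because $us=u$, and it is terminating by Lemma~\ref{lem:basic}(a). Maps $u^*Y\to X$ over $D$ are sections of the pullback of $X$ to $D'$. Apply Theorem~\ref{thm:recursion} to this pullback, with $x_0(d,y)=\alpha_d(y)$ and $\sigma((d,y),x)=\alpha_d(x)$.
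\end{proof}

\begin{remark}[Linear types without function types]
Suppose that $\E$ has finite limits and contains a semiring object. Modules over it in the slices $\E/A$ also have unique folds. Indeed, let $k$ be the underlying fold of linear data $\alpha$. Both $(y,y')\mapsto k_d(y+y')$ and $(y,y')\mapsto k_dy+k_dy'$ satisfy \eqref{eq:fold} for $Y\times_BY$, with the same data, so they are equal. Zero and scalar multiplication are treated in the same way.
\end{remark}

\section{Folders force uniformity}\label{sec:converse}
A subobject $X$ of $A$ is \emph{inductive} for a loop $f:A\pto B\sqcup A$ if $a\in X$ whenever $f(a)$ is defined and lies in $B\sqcup X$. An iteration satisfies \emph{termination induction} if every subobject that is inductive for a loop $f$ contains the domain of $\iter f$.

\begin{theorem}[Characterization]\label{thm:char}
Let $(\E,\M)$ be a partial base with finite limits, with an iteration satisfying \eqref{Fix} and \eqref{Ctx}. The following are equivalent:
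\begin{enumerate}[(i)]
\item the iteration satisfies \eqref{Uni};
\item the self-indexing is canonically iteration-extensive;
\item the self-indexing is iteration-extensive;
\item the self-indexing has folders;
\item the iteration satisfies termination induction.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:auto} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is immediate. For (iv)$\Rightarrow$(v), take $Y=\id_B$. Then $(\iter f)^*Y$ is the domain of $\iter f$, and an inductive subobject is an $H_f(Y,-)$-algebra. A folder supplies the required inclusion.

Assume (v). We prove \eqref{Uni} in four steps.

\emph{Step 1: $k\circ\iter f\leq(\iter f')\circ h$ for every morphism $(h,k):f\to f'$.} Consider the subobject of those $a$ for which $(\iter f)(a)$ and $(\iter f')(ha)$ are defined and $k((\iter f)(a))=(\iter f')(ha)$. It is inductive for $f$, by \eqref{Fix} and the equation $f'h=(k\sqcup h)f$. Hence it contains the domain of $\iter f$.

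Now fix such a morphism, and let $D$ and $D'$ be the domains of $\iter f$ and $\iter f'$. It remains to show that $S=h^{-1}D'$ is contained in $D$.

\emph{Step 2: induction on $D'$ with parameters.} Let $g$ be the restriction of $f'$ to $D'$, with step $s$. By the first statement of Lemma~\ref{lem:restrict}, applied to $f'$ and to $g$, the domain of $\iter g$ is inductive for $f'$. So $g$ is terminating. By \eqref{Ctx}, so is each $g_T$. Termination induction for $g_T$ gives the following principle. A subobject $P$ of $T\times D'$ is everything, provided that $(t,c)\in P$ for final $c$, and that $(t,sc)\in P$ implies $(t,c)\in P$ for running $c$.

\emph{Step 3: counters.} For total $\tau:T\to T$ and $c\in D'$, let $\tau^ct$ be the iteration of the loop \eqref{eq:power}, at first a partial map. It is defined when $c$ is final. Suppose that $c$ is running and $\tau^{sc}t$ is defined. Step~1 for the morphism $(D'\times\tau,\tau)$ shows that $\tau^{sc}(\tau t)$ is defined, and this is $\tau^ct$ by \eqref{Fix}. So $\tau^ct$ is always defined, by Step~2. Statements (1) and (2) of Lemma~\ref{lem:powers} now follow from Step~1 and \eqref{Fix}. Statement (3) follows by induction on $d$, since $s^dd=s^{sd}(sd)$ for running $d$.

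\emph{Step 4: reflecting termination.} For $a\in S$, the value $(k\sqcup h)f(a)=f'(ha)$ is defined and lies in $B'\sqcup D'$. So $f$ restricts to a total loop on $S$. Its step $\rho$ satisfies $h\rho=sh$, and $a$ is final exactly when $ha$ is. By Lemma~\ref{lem:restrict}, final elements of $S$ lie in $D$, and $\rho a\in D$ implies $a\in D$. We prove that
\begin{equation}\label{eq:reflect}
\rho^{\,s^c(ha)}a\in D\qquad\text{for all }(a,c)\in S\times D',
\end{equation}
by induction on $c$ with parameter $a$.

If $c$ is final, the element is $\rho^{ha}a$. Its image under $h$ is $s^{ha}(ha)$, which is final. So it is itself final and lies in $D$. If $c$ is running, put $c'=s^{sc}(ha)$, so that $s^c(ha)=sc'$. We are given $\rho^{c'}a\in D$ and need $\rho^{sc'}a\in D$. For final $c'$ the two elements coincide. For running $c'$ we have $\rho^{c'}a=\rho(\rho^{sc'}a)$, and the conclusion follows.

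Finally take $c=ha$ in \eqref{eq:reflect}. The exponent is then final, so $a\in D$.
\end{proof}

Choices of folders correspond to fibred iterations on the category of containers \cite[Lemma 4.45]{LPV}. Hence, under the hypotheses of the theorem, an iteration that lifts to partial dependent lenses in any way is uniform. It then has exactly one lift satisfying the fixed point equation.

\section{Reverse mode and forward mode}\label{sec:duality}
Forward mode replaces $\cL$ by its fibrewise opposite $\cL^\op$, and initial algebras by terminal coalgebras. In \cite{LPV} these are separate hypotheses. We show that they agree on terminating loops. No smallness is assumed, so the morphisms of $\cL$ need not be available as values that a loop could store.

\begin{theorem}[Self-duality]\label{thm:dual}
Over a uniform base, an extensive indexed category $\cL:\E^\op\to\Cat$ has unique folds if and only if $\cL^\op$ has unique folds.
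\end{theorem}
\begin{proof}
By symmetry, we may assume that $\cL$ has unique folds. Take a terminating loop on $D$, with step $s$ and result $u$, and morphisms of $\cL$
\[
\beta_d:X_d\to Y_{ud}\quad(d\text{ final}),\qquad\beta_d:X_d\to X_{sd}\quad(d\text{ running}).
\]
Define $\gamma:X\to s^*X$ by $\gamma_d=\id$ for final $d$ and $\gamma_d=\beta_d$ for running $d$. We must find a unique $k:X\to u^*Y$ such that
\begin{equation}\label{eq:unfold}
k_d=\beta_d\quad(d\text{ final}),\qquad k_d=k_{sd}\circ\gamma_d\quad(\text{all }d).
\end{equation}

We use folds along the loop on $D\times D$ that exits from $(d,c)$ with $d$ if $c$ is final, and otherwise continues with $(d,sc)$. By Lemma~\ref{lem:basic}, it is terminating with result $d$. So, for any $W\in\cL(D\times D)$, a family $X_d\to W_{d,c}$ is uniquely specified by its values at final $c$ and by morphisms $W_{d,sc}\to W_{d,c}$ for running $c$.

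First take $W_{d,c}=X_{s^cd}$. We obtain $t_{d,c}:X_d\to X_{s^cd}$ with
\begin{equation}\label{eq:t}
t_{d,c}=\id\quad(c\text{ final}),\qquad t_{d,c}=\gamma_{s^{sc}d}\circ t_{d,sc}\quad(c\text{ running}).
\end{equation}
Next take $W_{d,c}=X_{s^c(sd)}$. We claim that
\begin{equation}\label{eq:shift}
t_{sd,c}\circ\gamma_d=\gamma_{s^cd}\circ t_{d,c}.
\end{equation}
For final $c$, both sides are $\gamma_d$. For running $c$, each side $w$ satisfies $w_{d,c}=\gamma_{s^cd}\circ w_{d,sc}$, by \eqref{eq:t} and the equality $s^{sc}(sd)=s^cd$. Uniqueness of folds proves the claim.

Put $k_d=\beta_{s^dd}\circ t_{d,d}$. It has the right type, by statements (3) and (4) of Lemma~\ref{lem:powers}. For final $d$ it equals $\beta_d$. For running $d$, equations \eqref{eq:t} and \eqref{eq:shift} give
\[
t_{d,d}=\gamma_{s^{sd}d}\circ t_{d,sd}=t_{sd,sd}\circ\gamma_d .
\]
Since $s^dd=s^{sd}(sd)$, it follows that $k_d=k_{sd}\circ\gamma_d$.

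Finally, let $k'$ satisfy \eqref{eq:unfold}. Take $W_{d,c}=Y_{ud}$ and put $w_{d,c}=k'_{s^cd}\circ t_{d,c}$. For final $c$ this is $k'_d$. For running $c$,
\[
w_{d,c}=k'_{s(s^{sc}d)}\circ\gamma_{s^{sc}d}\circ t_{d,sc}=w_{d,sc}.
\]
The family $k'_d$, constant in $c$, satisfies the same equations, so $w_{d,c}=k'_d$. Taking $c=d$ gives $k_d=k'_d$.
\end{proof}

\begin{corollary}
Over a uniform base, let $\cL:\cC^\op\to\Cat$ be extensive, and suppose that both $\cL$ and $\cL^\op$ extend by zero, as families of vector spaces do. Then $(U,\can)$ is an initial algebra for all $f$ and $Y$ if and only if $(U,\can^{-1})$ is a terminal coalgebra for all $f$ and $Y$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:reduction} to $\cL$ and to $\cL^\op$, and use Theorem~\ref{thm:dual}.
\end{proof}

\part{Consequences and counterexamples}\label{part:consequences}

The source language of \cite{LPV} imposes no equations on iteration, and their treatment is listed there as a further question. Section~\ref{sec:equations} shows that the standard equations hold in a uniform base and in its categories of containers. Section~\ref{sec:counter} examines the hypotheses of Part~\ref{part:folds}.

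\section{Equations for iteration and CHAD}\label{sec:equations}
The \emph{Conway identities} \cite{BE} are \eqref{Fix} and
\begin{align*}
\iter((t\sqcup\id)f)&=t\circ\iter f&&(f:A\pto B\sqcup A,\ t:B\pto B'),\\
\iter([\iota_1,h]g)&=[\id,\iter([\iota_1,g]h)]\circ g&&(g:A\pto B\sqcup A',\ h:A'\pto B\sqcup A),\\
\iter([\id,\iota_2]f)&=\iter(\iter f)&&(f:A\pto(B\sqcup A)\sqcup A).
\end{align*}

\begin{theorem}[Least fixed points]\label{thm:least}
In a uniform base, $t\circ\iter f$ is the least $w$ such that $[t,w]f\leq w$. Consequently, a partial base has at most one iteration satisfying \eqref{Fix}, \eqref{Ctx} and \eqref{Uni}, and this iteration satisfies the Conway identities.
\end{theorem}
\begin{proof}
By \eqref{Fix}, $t\circ\iter f$ is a fixed point. Suppose that $[t,w]f\leq w$. With the notation of Lemma~\ref{lem:restrict}, let $D'\subseteq D$ be the domain of $tu$. Since $us=u$, the loop restricts to $D'$, where it is terminating by Lemma~\ref{lem:basic}(a). Let $q:W\to D'$ be the pullback of the domain of $w$, a member of $\M$.

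The inequality says two things about $d\in D'$. If $d$ is final, $w(d)$ is defined and equals $t(ud)$. If $d$ is running and $w(sd)$ is defined, then $w(d)$ is defined and equals $w(sd)$. By Theorem~\ref{thm:recursion}, the monomorphism $q$ has a section, so $w$ is defined on all of $D'$. There it is invariant, and it equals $tu$ by Lemma~\ref{lem:basic}(b). Thus $t\circ\iter f\leq w$.

Taking $t=\id$ gives uniqueness. Write $\mu$ for least pre-fixed points. Both sides of the first displayed identity are $\mu w.\,[t,w]f$. The second is the rolling rule $\mu(\Phi\Psi)=\Phi(\mu(\Psi\Phi))$ for the monotone maps $\Phi(w')=[\id,w']g$ and $\Psi(w)=[\id,w]h$. The third is the diagonal rule $\mu w.\,\Theta(w,w)=\mu w.\,\mu w'.\,\Theta(w,w')$ for $\Theta(w,w')=[[\id,w],w']f$.
\end{proof}

\begin{corollary}\label{cor:containers}
Over a uniform base, let $\cL$ be canonically iteration-extensive, for instance as in Theorem~\ref{thm:auto}.
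\begin{enumerate}[(a)]
\item Container iteration satisfies the Conway identities. It satisfies \eqref{Uni} for container morphisms whose base components are total.
\item Every finite-coproduct-preserving section $\mathfrak D:\cC\to\Sigma_\cC\cL^\op$ of the projection preserves iteration.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) In each displayed identity, the left side is the iteration of a loop, and \eqref{Fix} shows that the right side solves \eqref{eq:solution} for that loop. By Theorem~\ref{thm:least}, the two sides lie over the same base map. Solutions over that map are unique. Similarly, if $F'H=(K\sqcup H)F$, then $(\iter F')H$ and $K\circ\iter F$ both solve \eqref{eq:solution} for the loop $(K\sqcup\id)F$, and both lie over the iteration of its base component.

(b) Applying $\mathfrak D$ to \eqref{Fix} shows that $\mathfrak D(\iter f)$ solves \eqref{eq:solution} for the loop $\mathfrak Df$. It lies over $\iter f$, so it equals $\iter(\mathfrak Df)$.
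\end{proof}

The Conway identities and uniformity together imply all identities of iteration theories \cite{BE,SP}, so these hold for containers too. Part (b) applies to any notion of reverse derivative, with values in $\cL$, that obeys the chain rule and respects case distinction. It says that the derivative of a loop is given by the CHAD rule. In \cite{LPV} this step uses the fact that differentiation preserves suprema of chains. Here no continuity is required.

\section{The role of the hypotheses}\label{sec:counter}
Fix an ultrapower $\sN$ of $\NN$ by a nonprincipal ultrafilter on $\NN$. A subset of $(\sN)^n$ is \emph{internal} if it is an ultraproduct of subsets of $\NN^n$, and a partial map is internal if its graph is. We use \L o\'s's theorem and countable saturation \cite{CK}. The latter says that an internal set covered by countably many internal sets is covered by finitely many of them.

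An internal loop $f$ has an internal iteration $\mathtt{it}^*f$, the ultraproduct of the ordinary iterations. Its executions have lengths in $\sN$. The \emph{countdown} on $\NN$ or $\sN$ is the loop that exits at $0$ and otherwise subtracts $1$.

\subsection{Equations do not suffice}
A \emph{scheme} is a term built from sorts and operation symbols using composition, finite products, finite coproducts, distributivity and iteration. Operation symbols range over partial maps. These are the programs of the source language of \cite{LPV}, with uninterpreted primitives of which none is designated total. An equation between schemes is \emph{valid} if it holds under every interpretation in $\PSet$, the category of sets and partial functions. The valid equations include \eqref{Fix}, \eqref{Ctx} and all identities of iteration theories.

\begin{theorem}\label{thm:noequations}
There is a partial base with finite limits, and an iteration on it, that satisfies every valid equation between schemes but whose self-indexing has no folders.
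\end{theorem}
\begin{proof}
Call a subset of some $(\sN)^n$ a \emph{$\sigma$-set} if it is a countable union of internal sets. These are closed under finite intersections, finite unions, products and projections. Let $\E$ consist of the $\sigma$-sets and the functions whose graphs are $\sigma$-sets. Finite limits and tagged disjoint unions are computed as in sets, so $\E$ is extensive. Let $\M$ consist of the injections. Partial maps are then the partial functions whose graphs are $\sigma$-sets.

Write a loop as an increasing union $f=\bigcup_nf_n$ of internal loops, and put
\[
\iter f=\bigcup_n\mathtt{it}^*f_n .
\]
By saturation, every internal part of $f$ is contained in some $f_n$. Since $\mathtt{it}^*$ is monotone, the definition does not depend on the chosen union.

Given an interpretation of finitely many sorts and symbols, write each sort as an increasing union of internal sets. This presents every type as such a union $A=\bigcup_nA_n$. Write each operation $A\pto A'$ as an increasing union of internal maps $A_n\pto A'_n$. We obtain a sequence of internal interpretations. By induction on a scheme, its value is the increasing union of its values in these interpretations; the case of iteration is the definition of $\iter$. Each internal interpretation is an ultraproduct of interpretations in $\PSet$, so it satisfies the valid equations. Hence so does the given one.

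The countdown on $\sN$ is internal, and its iteration is total. The subset $\NN\subsetneq\sN$ is a $\sigma$-set, and it is inductive for the countdown. So termination induction fails, and Theorem~\ref{thm:char} applies.
\end{proof}

\subsection{The context law}

\begin{proposition}
There is a partial base with finite limits, and an iteration satisfying \eqref{Fix} and \eqref{Uni}, whose self-indexing has no folders.
\end{proposition}
\begin{proof}
An object of $\E$ is an internal set $A$ with an arbitrary family $(P_a)_{a\in A}$ of pointed sets. A map to $(B,Q)$ is an internal map $f:A\to B$ with an arbitrary family of pointed maps $P_a\to Q_{fa}$. Finite limits are formed first in the internal sets and then in each fibre. Coproducts are disjoint unions, and $\E$ is extensive. Let $\M$ consist of the coproduct injections.

Define iteration by $\mathtt{it}^*$ on the internal sets. Over an input whose execution has standard length, compose the fibre maps along the execution. Over an input whose execution has nonstandard length, take the constant pointed map. Adding one step does not change whether a length is standard, morphisms of loops preserve lengths, and constant pointed maps absorb composition on both sides. So \eqref{Fix} and \eqref{Uni} hold.

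Give the countdown on $\sN$ two-element fibres, with identity maps at running elements. Its iteration is total. The subobject with full fibres over $\NN$ and one-element fibres elsewhere is inductive and proper. The implication (iv)$\Rightarrow$(v) of Theorem~\ref{thm:char} does not use \eqref{Ctx}, so there are no folders.
\end{proof}

\subsection{Local smallness}
The last example expresses the familiar fact that derivatives can grow exponentially along a loop.

\begin{proposition}
Over $\PSet$ with its usual iteration, there is an extensive indexed category that extends by zero and is not iteration-extensive.
\end{proposition}
\begin{proof}
Let $\cL(A)$ consist of $A$-indexed families of real normed spaces, with uniformly bounded families of linear maps. Substitution inserts the zero space where a function is undefined. This indexed category is extensive and extends by zero.

For the countdown on $\NN$ and $Y=\RR$, both $U$ and $H_f(Y,U)$ are the constant family $\RR$. Suppose that some algebra structure $\theta$ on $U$ is initial. By Lambek's lemma, each scalar $\theta_n$ is nonzero. The algebra morphism $k:(U,\theta)\to(U,2\theta)$ satisfies $k_0\theta_0=2\theta_0$ and $k_n\theta_n=2\theta_nk_{n-1}$. Hence $k_n=2^{n+1}$, which is not bounded.
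\end{proof}

\section{Discussion and related work}\label{sec:related}
Iteration-extensivity, folders and container iteration are due to \cite{LPV}, which builds on the extensive indexed categories of \cite{LV}. That paper proves iteration-extensivity for families over sets and for models enriched in $\omega$-cpos (Theorems 4.13 and 4.34 there). Theorem~\ref{thm:auto} derives it from laws of the base alone, for the indexed categories stated, and Theorem~\ref{thm:char} shows that uniformity is also necessary for the self-indexing.

The algorithm in Remark~\ref{rem:program} belongs to Paterson and Hewitt \cite{PH}, who used it to translate linear recursion into flowcharts. Faster recomputation schedules are known \cite{Cha,Gri}, and with function types one can accumulate backward maps during the forward run \cite{PS}. We make no claim about efficiency. Our contribution is that the three laws suffice to type the algorithm, to verify it and to prove its universal property. Reversing an induction by subtraction, as in Step~4 of Theorem~\ref{thm:char}, is a standard device in fragments of arithmetic \cite{PK}.

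Several results obtain recursion or least fixed points from iteration when numbers or lists are present. Jay \cite{Jay} relates a tail-recursive description of lists to their description as initial algebras. Nester \cite[Lemma 4.2]{Nes} obtains a weak natural numbers object from a trace and an object $N\cong I+N$. Closest to Theorem~\ref{thm:least}, Goncharov \cite{Gon} derives a Kleene fixed point theorem from the fixed point law and uniformity, for stable free uniform-iteration algebras in an extensive category with a stable natural numbers object $\NN$ and exponentials $X^\NN$. Our setting is different, and requires no such object. For restriction categories, Cockett and Lemay \cite[Section 5]{CLe} introduce inductive iteration as a separate notion, prove that it is unique, and construct it from countable disjoint joins. Theorem~\ref{thm:least} obtains leastness from uniformity and the context law instead. Cruttwell, Gallagher and Pronk \cite{CGP} justify forward and reverse differentiation of while-loops using joins, and relate the two by transposition. Theorem~\ref{thm:dual} uses no transposition in the fibres.

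The model of Theorem~\ref{thm:noequations} combines two known ideas: executions of nonstandard length \cite{ANS}, and the preservation of equations under completion by ideals \cite{Blo}.

Three questions remain open here. Theorem~\ref{thm:noequations} does not cover equations with symbols restricted to total maps. For indexed categories outside the scope of Theorem~\ref{thm:auto}, we do not know whether iteration-extensivity over a uniform base implies its canonical form. Finally, our construction evaluates the loop body repeatedly at the same state, so it does not apply to effects such as probabilistic choice or mutable state, which general Freyd categories allow.

\end{document}
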